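\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\clean}{\mathsf{clean}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ct}[1]{\langle #1\rangle}
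\newcommand{\lbar}{\bar{\lambda}}

\title{Turing Completeness of Recurrent Neural Networks:\\ Perturbed and Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite recurrent neural network can simulate any Turing machine, but the known simulations need exactly tuned weights. The weight error that they are guaranteed to tolerate is exponentially small in the running time. We show that tuning is unnecessary. For every Turing machine and every $K$, we construct a network with ReLU or saturated-linear activations that simulates the machine in linear time, on all inputs, even after an adversary multiplies each weight by its own factor in $[1/K,K]$. Hence Turing completeness holds in the smoothed-analysis framework, with relative noise of any size. It also holds with high probability when only the wiring and the signs are designed, and the magnitudes of the weights are i.i.d. For ReLU networks, reachability stays undecidable when all biases are perturbed as well and bounded noise is added at every step. Finally, absent connections must stay absent: saturated-linear networks that tolerate additive errors in all entries of their weight matrices recognize only languages in $\mathsf{P}$. All results are unconditional.
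\end{abstract}

\section{Introduction}

The basic theorem on the computational power of recurrent neural networks is due to \citet{SS95}: a finite network with rational weights can simulate any Turing machine in linear time. The network stores a stack in the digits of one activation. It pushes with a map such as $a\mapsto (a+1)/4$ and pops with $a\mapsto 4a-1$. These maps use different weights, and they have to be exact inverses. If one weight is off by $\epsilon$, then $t$ pushes followed by $t$ pops can leave an error of order $4^t\epsilon$.

Weights that come from training, from hardware or from a random draw cannot be expected to satisfy such identities. \citet{SS94} considered implementation errors, and showed that $O(T)$ bits of each weight suffice for $T$ steps. This gives a tolerance of $2^{-O(T)}$, so any fixed error is covered only for a bounded time. To our knowledge, the following question has remained open, even for arbitrarily small errors and with no bound on the slowdown:
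\begin{quote}
\emph{Can a finite recurrent network remain Turing complete when each of its weights has a fixed, unknown error?}
\end{quote}
We show that it can. The errors may be adversarial, and as large as any prescribed constant factor. The slowdown is constant, the input is read at one symbol per step, and the input and output conventions do not depend on the errors. As in \citet{SS95}, the activations are exact real numbers. Unbounded precision of the activations cannot be avoided, since otherwise the network is a finite automaton.

The starting point is an idea from learning theory. \citet{DSV23} proved that feedforward ReLU networks remain hard to learn after their parameters are perturbed. Their output neuron computes $[1-\sum_i e_i]_+$, where the inhibitors $e_i$ that depend on the secret either vanish or shut the output off. In both cases the noise in their weights has no effect at all. The noise in the bias does have an effect, but their reduction does not correct it. It adopts the perturbed bias as the label. We use both parts of this idea. All control in our network is exerted by inhibitors that are silent or overwhelming, and the perturbed weights that do reach the memory are adopted as the base and the digits of a number system. The new difficulty is to do exact arithmetic in this unknown system for an unbounded time.

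A large tolerance raises a second question:
\begin{quote}
\emph{Is there a wiring diagram on which a network with random weights is Turing complete with high probability?}
\end{quote}
The answer is again positive, when the diagram specifies which neurons are excitatory and which are inhibitory. We also prove that the diagram itself has to be respected. With the saturated-linear activation, no Turing-complete network tolerates small errors in all entries of its weight matrices, zeros included.

\subsection*{Related work}

\paragraph{Turing completeness with exact weights.}
The theorem of \citet{SS95} was extended to sigmoidal activations by \citet{KS96}, to bounded-precision neurons with a growing memory by \citet{CS21}, and recently to iterated ReLU networks of width $4$ by \citet{BCW26}. With exact real weights, networks recognize $\mathsf{P}/\mathrm{poly}$ in polynomial time \citep{SS94}, and the Kolmogorov complexity of the weights determines a hierarchy of intermediate classes \citep{BGS97,CS23}. These results do not give a finite network with a tolerance that is independent of the running time. Finite automata do have stable encodings \citep{OG96}. The need for tuning appears as soon as a network must integrate or count. It is a familiar problem in neuroscience \citep{Seung96}, and trained networks were observed to lose count on long inputs \citep{EMW22}.

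\paragraph{Robustness of analog computation.}
If fresh additive noise enters a bounded network at every step, then it recognizes only regular languages \citep{MO98}, and fewer still if the noise is Gaussian \citep{MS99}. Similarly, reachability is decidable for systems on a compact domain that are robust to such noise \citep{AB01,BB23}. Our results show that fixed errors in the weights behave very differently, even on a compact domain. On unbounded domains, \citet{GCB08} gave simulations by analytic maps and flows that tolerate bounded additive errors. This does not cover errors in the weights, whose effect grows with the state. \citet{Moore98} and \citet{CR24} discuss whether universality can be stable or generic among general dynamical systems. We perturb only the parameters of a network, and make no claim about arbitrary perturbations of a map.

\paragraph{Smoothed and random networks.}
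Smoothed analysis is due to \citet{ST04}, who also proposed relative and zero-preserving perturbations. The construction of \citet{DSV23} builds on \citet{DV21}. \citet{Sol26} showed that exact verification of feedforward ReLU networks stays hard under parameter noise. In these smoothed results a signal crosses each perturbed weight once, whereas here it does so an unbounded number of times. \citet{GH19} searched empirically for architectures that work with untuned weights, and \citet{MYSS20} proved that pruned random networks approximate feedforward networks. Our statements on random weights give exact behavior for all time.

\paragraph{Borrowed techniques.}
Encoding a stack by a digit expansion with gaps is from \citet{SS95}. Circulating data in a delay line is a classical form of memory. Cancelling mismatch by sending several signals through the same component is standard in analog circuit design, for example in the ratio-independent converter of \citet{LCGC84}. Writing a number as a difference of two nonnegative quantities is the dual-rail representation, used for instance by \citet{CDS14}.

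\section{Preliminaries}

\subsection{Notation}

Vectors are written in bold. We write $[k]=\{1,\ldots,k\}$ and $[a]_+=\max\{0,a\}$. Two positive numbers are \emph{within a factor $C$} if their ratio is in $[1/C,C]$. Turing machines are deterministic, may have several tapes, and take binary inputs. A machine that halts gives an answer in $\{\acc,\rej\}$.

\subsection{Recurrent neural networks}

The activation $\sigma$ is either the ReLU $[a]_+$ or the saturated-linear function $\min\{1,[a]_+\}$. Statements that do not name an activation hold for both. A \emph{network} has a finite set $V$ of neurons, including two output neurons $\acc$ and $\rej$, and one input line for each symbol of $\Sigma=\{\triangleright,0,1,\triangleleft\}$. Its parameters are $W\in\reals^{V\times V}$, $U\in\reals^{V\times\Sigma}$ and $\bb\in\reals^V$, and it evolves by
\[
\bh_0=\zero,\qquad \bh_{t+1}=\sigma(W\bh_t+U\bx_t+\bb).
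\]
On a word $s\in\{0,1\}^n$, the vectors $\bx_0,\ldots,\bx_{n+1}$ are the one-hot encodings of the symbols of $\triangleright s\,\triangleleft$, and $\bx_t=\zero$ afterwards. The network is \emph{bias-free} if $\bb=\zero$.

The network \emph{accepts} $s$ if the neuron $\acc$ is at least $1$ at some time, and it \emph{recognizes} the set of accepted words. It does so \emph{in polynomial time} if every accepted word is accepted within polynomially many steps.

\begin{definition}[Simulation]
A network \emph{simulates} a Turing machine $\cm$ on $s\in\{0,1\}^n$ with \emph{slowdown} $C$ if the following holds for each $o\in\{\acc,\rej\}$. If $\cm$ halts on $s$ after $T$ steps with the answer $o$, then the neuron $o$ is at least $1$ at all times $t\ge C(T+n+1)$. Otherwise, the neuron $o$ equals $0$ at all times. The network simulates $\cm$ if it does so on every word, with a single constant $C$.
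\end{definition}

\subsection{Perturbed weights and the smoothed-analysis framework}

\begin{definition}[$K$-perturbation]
A \emph{$K$-perturbation} of a network is obtained by multiplying each parameter by its own factor in $[1/K,K]$.
\end{definition}

\begin{definition}[Smoothed weights]
The \emph{$\tau$-smoothing} of a network is obtained by multiplying each parameter by $e^{\xi}$, where the exponents $\xi\sim\mathcal{N}(0,\tau^2)$ are independent.
\end{definition}

In both models the factors do not change with time, and zeros are preserved. For $K>1$, the $K$-perturbations contain an open set in the parameter space of the wiring diagram.

\section{Results}

Our main result is that the theorem of Siegelmann and Sontag holds with any constant tolerance.

\begin{theorem}\label{thm:main}
Given a Turing machine $\cm$ and an integer $K\ge 2$, one can compute a bias-free network with rational weights such that all its $K$-perturbations simulate $\cm$, with a common slowdown $C=C(\cm,K)$. All neurons other than the outputs stay in $[0,1]$. For a fixed $\cm$, the number of neurons is polynomial in $K$.
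\end{theorem}

The proof is in Section~\ref{sec:proof}. For a universal $\cm$ we get a single network, all of whose $K$-perturbations are Turing complete. The theorem also determines the power of networks with inexact weights. They lose the super-Turing power of exact real weights, and nothing more.

\begin{corollary}\label{cor:classes}
Let $K>1$. A language is recognized by all $K$-perturbations of some network if and only if it is recursively enumerable. It is recognized by all of them in polynomial time if and only if it is in $\mathsf{P}$.
\end{corollary}

We turn to random weights. In each item below, the probability refers to the event that the network is correct on all inputs and at all times.

\begin{corollary}\label{cor:random}
Let $\cm$ be a Turing machine and let $\delta>0$.
\begin{enumerate}
\item For every $\tau>0$ there is a network whose $\tau$-smoothing simulates $\cm$ with probability at least $1-\delta$.
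\item There are a number $\tau>0$ and a directed graph on the input lines and a finite set of neurons, with a sign on each vertex, such that the following holds. Give each edge the sign of its source and the magnitude $|\xi|$, with independent $\xi\sim\mathcal{N}(0,\tau^2)$. With probability at least $1-\delta$, the resulting bias-free network simulates $\cm$ when each input symbol is held for two steps.
\item A fully connected bias-free network with $m$ neurons and i.i.d.\ standard Gaussian weights contains, with probability $1-e^{-\Omega(m)}$, a subnetwork that simulates $\cm$. The subnetwork is obtained by deleting edges and neurons and choosing two outputs.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The networks so far have no biases, so no bias is perturbed. The next theorem treats networks in which every neuron has a perturbed bias and also receives fresh noise. It concerns a run on the empty word, and its activations are unbounded.

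\begin{theorem}\label{thm:bias}
Given a Turing machine $\cm$ and an integer $K\ge2$, one can compute a ReLU network with rational weights and with all biases equal to $-K$, such that every $K$-perturbation simulates $\cm$ on the empty word. This holds even if an arbitrary number in $[-1,1]$ is added to the input of every neuron at every step.
\end{theorem}

In particular, no algorithm can distinguish networks whose output stays at $0$ under all these perturbations from networks whose output reaches $1$ under all of them. The proof is in Appendix~\ref{app:bias}. Finally, Theorem~\ref{thm:main} cannot be extended to perturbations that create new connections.

\begin{theorem}\label{thm:dense}
Let $\sigma$ be the saturated-linear function. Suppose that all networks in a nonempty open subset of $\reals^{V\times V}\times\reals^{V\times\Sigma}$, with a fixed rational $\bb$, recognize the same language $\cl$, with no bound on the time. Then $\cl\in\mathsf{P}$.
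\end{theorem}

The short proof is in Appendix~\ref{app:dense}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The network cannot rely on any equality between different weights, but it can use the same weight twice. We exploit this in three ways. First, all registers circulate in one ring of neurons. A full turn multiplies all of them by the same unknown number, so their ratios are stored exactly. Second, the ring has one amplifier, with an unknown gain $\lambda$. We multiply a register by $\lambda$ by amplifying it, and we divide it by $\lambda$ by amplifying everything else. Third, a stack is the difference of two registers. A push adds a digit to the first, and a pop adds the same digit, from the same source, to the second. The part common to the two registers would then grow and hide the top digit. We drain it by negative feedback, which need not be accurate as long as it acts equally on both.

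Sharing weights in this way requires switches that leave no trace on the data. These are the all-or-nothing inhibitors of \citet{DSV23}, which we call \emph{vetoes}. We first treat vetoes as a primitive, and replace them by weights at the end. The three lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Defining the stack program}

We use $k$ stacks over the digits $[D]$, and set $L=2k+7$. One step of the program will take $L$ steps of the network, so the program reads its input in blocks. A \emph{block} is a binary word of length $L$, or a binary word of length less than $L$ followed by $\triangleleft$. No block is a prefix of another, and $s\,\triangleleft$ splits uniquely into blocks $B_1,\ldots,B_{\ell_0}$.

A \emph{program} has finitely many states, of three types. A \emph{plain} state has one rule. An \emph{input} state has one rule for each block. A state that \emph{tests stack $j$} has one rule for each $d\in\{0,\ldots,D\}$. Each rule belongs to one state, and specifies a next state and one of the operations
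\[
\idle,\qquad \push(j,d),\qquad \pop(j,d),\qquad \clean(j)\qquad (j\in[k],\ d\in[D]).
\]
The program starts in a plain state $q_0$ with empty stacks, and applies one rule in each \emph{round} $\ell=0,1,\ldots$. An input state applies the rule of $B_\ell$. A testing state applies the rule of the top digit, where the top digit of an empty stack is $0$. The operations $\idle$ and $\clean(j)$ do not change the stacks. Two plain states $q_{\acc},q_{\rej}$ idle forever. The program is \emph{$J$-tidy} if, on every word:
\begin{itemize}
\item input states occur only in rounds $1,\ldots,\ell_0$;
\item $\pop(j,d)$ is performed only when $d$ is the top digit of stack $j$;
\item each $\pop(j,d)$ is followed by $J$ \emph{cleaning rounds}, in which plain states perform $\clean(j)$.
\end{itemize}

\begin{lemma}\label{lem:program}
There are $k$ and $D$, depending only on $\cm$, such that for every $J\ge1$ one can compute a $J$-tidy program with $O(J)$ states and the following property. It reaches $q_o$ on $s$ if and only if $\cm$ halts on $s$ with the answer $o$, and in that case it does so within $O(J(T+n+1))$ rounds.
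\end{lemma}

We apply the lemma with the last of the following integers:
\begin{equation}\label{eq:constants}
\Gamma=2K^{2L},\quad G=6\Gamma^3,\quad \Lambda=\Gamma^2G^{2D},\quad \lbar=1+\Gamma\Lambda,\quad J=2\Gamma^2\lceil\log_2\lbar\rceil .
\end{equation}
Note that $(1-\Gamma^{-2})^J\le\lbar^{-2}$.

\subsection{Defining a network with vetoes}\label{sec:network}

A \emph{gated network} has ordinary weighted edges and unweighted vetoes. A neuron equals $0$ at time $t+1$ if some neuron that vetoes it is nonzero at time $t$. Otherwise it equals the ReLU of its ordinary input. Perturbations act on the ordinary weights. For $0\le\phi<L$, we call the time $1+\ell L+\phi$ \emph{phase $\phi$ of round $\ell$}. Below, an edge has weight $1$ unless another weight is given.

\paragraph{The ring.}
The neurons $v_0,\ldots,v_{L-1}$ have edges $v_m\to v_{m+1}$, with subscripts modulo $L$. The ring carries a reference register $R$, and two registers $P_j,N_j$ for each stack. Their \emph{indices} are
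\[
i(R)=4,\qquad i(P_j)=2j+3,\qquad i(N_j)=2j+4,
\]
and they range over $4,\ldots,L-3$. In phase $\phi$, the register $X$ occupies the neuron $v[X,\phi]:=v_{\phi-i(X)}$.

\paragraph{The station.}
A register is modified only while it moves from $v_0$ to $v_2$. There are four neurons $u,z,y^+,y^-$, with edges
\[
v_0\xrightarrow{\ \Lambda\ }u\to v_2,\qquad z\to z,\qquad z\to y^+\to v_2,\qquad z\to y^-\xrightarrow{\,-1\,}v_2 .
\]
The neuron $z$ is loaded through neurons $f_d$ for $d\in[D]$ and $g_j$ for $j\in[k]$, with edges
\[
v[R,2]\xrightarrow{\,G^{2d}\,}f_d\to z,\qquad v[N_j,2]\xrightarrow{\,1/\Gamma\,}g_j\to z .
\]

\paragraph{The comparators.}
For $j\in[k]$ and $0\le d<D$, the neuron $\hi_{j,d}$ has an edge of weight $\Lambda$ from $v[P_j,0]$ and an edge of weight $-G^{2d+1}$ from $v[R,0]$. The neuron $\lo_{j,d}$ has the same edges with the opposite signs.

\paragraph{The control neurons.}
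These are $\ct{q,0}$ and $\ct{q,1}$ for each state $q$, and $\ct{r,2},\ldots,\ct{r,L-1}$ for each rule $r$. If $q'$ denotes the next state of $r$, their edges are
\[
\ct{q,0}\to\ct{q,1},\qquad v[R,1]\to\ct{r,2}\to\ct{r,3}\to\cdots\to\ct{r,L-1}\to\ct{q',0}.
\]
The neurons defined so far form the \emph{core}.

\paragraph{The input.}
The line $\triangleright$ has two \emph{start edges}, to $v[R,0]$ and to $\ct{q_0,0}$. Each line $\gamma\in\{0,1,\triangleleft\}$ begins a path $\gamma\to\inp_{\gamma,1}\to\cdots\to\inp_{\gamma,L+1}$ of \emph{delay neurons}, with weights $1/K$. In every $K$-perturbation, $\inp_{\gamma,i}$ is nonzero at time $t$ exactly when $\bx_{t-i}$ encodes $\gamma$, and then it lies in $[K^{-2L-2},1]$.

\paragraph{The vetoes.}
We say that a neuron is \emph{enabled by} a set of control neurons if it is vetoed by all the other control neurons.
\begin{itemize}
\item The comparators of stack $j$ are enabled by the neurons $\ct{q,0}$ such that $q$ tests stack $j$.
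\item The neuron $\ct{r,2}$ is enabled by $\ct{q,1}$, where $q$ is the state to which $r$ belongs. If $q$ tests stack $j$ and $r$ is the rule of $d$, then $\ct{r,2}$ is also vetoed by $\hi_{j,d}$ (if $d<D$) and by $\lo_{j,d-1}$ (if $d>0$). If $r$ is the rule of a block $B$, then $\ct{r,2}$ is also vetoed by $\inp_{\gamma,L+2-i}$ whenever $i\le|B|$ and $\gamma$ differs from the $i$-th symbol of $B$.
\item The neuron $f_d$ is enabled by the neurons $\ct{r,2}$ such that $r$ pushes or pops $d$. The neuron $g_j$ is enabled by those such that $r$ performs $\clean(j)$.
\item The neuron $z$ is enabled by all $\ct{r,\phi}$ with $3\le\phi\le L-4$.
\item Each of $u,y^+,y^-$ is enabled by the neurons $\ct{r,i(X)}$ such that $X$ appears in its column of the following table.
\end{itemize}
\begin{center}
\begin{tabular}{l|c|c|c}
operation of $r$ & $u$ & $y^+$ & $y^-$\\ \hline
$\push(j,d)$ & all registers except $P_j,N_j$ & $P_j$ & none\\
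$\pop(j,d)$ & $P_j,N_j$ & $N_j$ & none\\
$\clean(j)$ & none & none & $P_j,N_j$\\
$\idle$ & none & none & none
\end{tabular}
\end{center}
Only control neurons, comparators and delay neurons issue vetoes. No ordered pair of neurons carries both an ordinary edge and a veto.

\subsection{Analyzing the perturbed network}

Fix any $K$-perturbation of the gated network. Let $w(\cdot,\cdot)$ denote the absolute value of a perturbed weight, and put $a_m=w(v_m,v_{m+1})$. In a given round, we use the name $X$ of a register also for the number
\[
X=\big(\text{the value of $v[X,0]$ in phase $0$}\big)\cdot a_{L-i(X)}\cdots a_{L-1}.
\]
This is the value with which the register reaches $v_0$ in phase $i(X)$. Primes refer to the next round. The updates depend on the perturbation through the following quantities:
\begin{gather*}
A=\prod_{m=0}^{L-1} a_m,\qquad \lambda=1+\frac{w(v_0,u)\,w(u,v_2)}{a_0a_1},\qquad \rho_X=w(z,z)^{i(X)-4},\\
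\alpha=\frac{w(z,y^+)\,w(y^+,v_2)}{a_0a_1},\qquad \beta=\frac{w(z,y^-)\,w(y^-,v_2)}{a_0a_1},\\
c_d=\frac{w(v[R,2],f_d)\,w(f_d,z)}{a_{L-2}a_{L-1}},\qquad
\kappa_j=\frac{w(v[N_j,2],g_j)\,w(g_j,z)}{a_{L+2-i(N_j)}\cdots a_{L-1}},\qquad
\theta_j=\beta\rho_{N_j}\kappa_j .
\end{gather*}
We also set $c_0=0$.

\begin{lemma}\label{lem:ranges}
We have $2\le\lambda\le\lbar$ and $\Gamma^{-2}\le\theta_j\le1$. For $d\in[D]$, the number $c_d$ is within a factor $\Gamma$ of $G^{2d}$, and $c_d\le\lambda-1$.
\end{lemma}

The perturbed network computes in base $\lambda$, with the digits $c_1,\ldots,c_D$. For a stack $S=d_1d_2\cdots d_h$, listed from the top, define
\[
\val(S)=\sum_{i=1}^h c_{d_i}\lambda^{-i}.
\]
By Lemma~\ref{lem:ranges} we have $0\le\val(S)\le1$. Also,
\begin{equation}\label{eq:val}
\lambda\cdot\val(dS)=c_d+\val(S).
\end{equation}
We measure the two registers of stack $j$ in their own units:
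\[
p_j=\frac{P_j}{\alpha\rho_{P_j}R},\qquad \nu_j=\frac{N_j}{\alpha\rho_{N_j}R}.
\]
Both numbers are nonnegative. Consider a round in which the program is in the state $q$ and applies the rule $r$. We need two conditions on the beginning of the round.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} In phase $0$, all core neurons vanish except $\ct{q,0}$ and possibly the neurons $v[X,0]$. Moreover $R>0$, and $\ct{q,0}$ is within a factor $\Gamma^2\lbar$ of $R$.
\item\label{G2} For all $j$ we have $p_j,\nu_j\le3\lbar$. If $q$ tests stack $j$ and its top digit is $e$, then $|\lambda p_j-c_e|\le4$.
\end{enumerate}
Let $C_1\ge1$ be an integer that bounds, in every $K$-perturbation, the sum of the absolute ordinary weights that enter any core neuron, start edges included. Let $C_0=3K\Gamma^2\lbar C_1^L$.

\begin{lemma}\label{lem:round}
Suppose that \ref{G1} and \ref{G2} hold in some round.
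\begin{enumerate}[label=(\alph*)]
\item Throughout the round, every core neuron is at most $C_0R$, and every nonzero control neuron or comparator is at least $R/C_0$.
\item We have $R'\in\{AR,A\lambda R\}$, and \ref{G1} holds in the next round, even with the factor $\Gamma^2\lbar/2$.
\item If $r$ acts on stack $j$, then
\begin{align*}
\push(j,d):&\qquad p_j'=(p_j+c_d)/\lambda, & \nu_j'&=\nu_j/\lambda,\\
\pop(j,d):&\qquad p_j'=\lambda p_j, & \nu_j'&=\lambda\nu_j+c_d,\\
\clean(j):&\qquad p_j'=[p_j-\theta_j\nu_j]_+, & \nu_j'&=\nu_j-\theta_j\nu_j .
\end{align*}
If $r$ does not act on stack $j$, then $p_j'=p_j$ and $\nu_j'=\nu_j$.
\end{enumerate}
\end{lemma}

The formulas in (c) are exact for every perturbation, so no error can accumulate. Let $S_j$ be the content of stack $j$ in the program. We claim that at the beginning of every round, \ref{G1} holds and every $j$ satisfies:
\begin{enumerate}[label=(I\arabic*)]
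\item\label{I1} $p_j-\nu_j=\val(S_j)$.
\item\label{I2} $\nu_j\le\lambda$, and $\nu_j\le1/\lambda$ unless the round is a cleaning round of stack $j$.
\end{enumerate}
In round $0$ we have $p_j=\nu_j=0$ and $R\ge K^{-5}$, and $\ct{q_0,0}$ is within a factor $K^6$ of $R$. So the claim holds.

Assume that it holds up to some round. Then $\nu_j\le p_j\le\lambda+1$. A testing round is not a cleaning round, so in such a round \eqref{eq:val} gives
\[
\lambda p_j=\lambda\,\val(S_j)+\lambda\nu_j\in[c_e,c_e+2].
\]
Hence \ref{G2} holds and Lemma~\ref{lem:round} applies. By \eqref{eq:val}, pushes and pops preserve \ref{I1}. For $\clean(j)$ we have $p_j-\theta_j\nu_j\ge p_j-\nu_j\ge0$, so the same amount is removed from $p_j$ and $\nu_j$, and \ref{I1} is preserved again. Only a pop can increase $\nu_j$. It occurs when $\nu_j\le1/\lambda$, and gives $\nu_j'\le1+c_d\le\lambda$. The $J$ cleaning rounds that follow reduce $\nu_j$ to at most $\lambda(1-\Gamma^{-2})^J\le1/\lambda$. This proves \ref{I2} and the claim.

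Thus every $K$-perturbation of the gated network follows the program forever, and Lemma~\ref{lem:round}(a) holds in every round.

\subsection{Replacing the vetoes by weights}\label{sec:replace}

Multiply all ordinary weights that enter the core, including the start edges, by $\eta=1/C_1$. This commutes with perturbing the weights. The ReLU is positively homogeneous, and a veto depends only on whether a neuron vanishes. So the only effect is that the core values at time $t$ are multiplied by $\eta^t$.

Let $M_t$ be the largest core value at time $t$ after this scaling. Then $M_1\le1$, and for $t\ge1$ the ordinary input to a core neuron at the next step is at most $M_t$. Hence $M_t\le1$ for all $t$. Put
\[
H=K\max\{C_0^2,K^{2L+2}\}.
\]
By Lemma~\ref{lem:round}(a), a nonzero control neuron or comparator is at least $M_t/C_0^2$. A nonzero delay neuron is at least $K^{-2L-2}$. Therefore, every nonzero neuron that issues a veto is at least $KM_t/H$.

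Now replace each veto by an edge of weight $-H$, and take any $K$-perturbation of the resulting ordinary network. By induction on $t$, it has the same run as the gated network with the same ordinary weights. Indeed, if all the neurons that veto a given neuron vanish, then the new edges contribute exactly $0$, whatever their weights are. If one of them is nonzero, then the new edges contribute at most $-(H/K)\cdot KM_t/H=-M_t$, and the given neuron is exactly $0$. The input to a neuron never exceeds $1$, so the two activation functions give the same run.

It remains to add the outputs. The neuron $o\in\{\acc,\rej\}$ gets an edge of weight $1$ from $\ct{q_o,0}$ and a self-loop of weight $2K$. If the program never reaches $q_o$, then $o$ is always $0$. Suppose that it first reaches $q_o$ in round $\ell$, at time $t=1+\ell L$. Since $A\ge K^{-L}$, in this round the unscaled network has $R\ge K^{-5-\ell L}$. By \ref{G1}, at time $t+1$ the neuron $o$ is at least $\eta^tK^{-6-\ell L}/(\Gamma^2\lbar)=2^{-O(t)}$. It then at least doubles at each step until it reaches $1$, and never drops below $1$ afterwards. This takes $O(t)$ further steps, and $t=O(T+n+1)$ by Lemma~\ref{lem:program}. The constants depend only on $\cm$ and $K$.

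All weights are rational and computable from $\cm$ and $K$. For a fixed $\cm$ there are $O(J)$ neurons, and $J$ is polynomial in $K$ by \eqref{eq:constants}. This completes the proof. \qed

\section{Discussion}

The exact weights in the classical simulations are not needed for Turing completeness. A wiring diagram, the signs and rough orders of magnitude suffice. Our construction does use exact activations, errors that are constant in time, and absent connections that stay absent. Its constants are very large, and we did not try to reduce them.

Three questions remain. First, we handle inputs of unbounded length only without biases, and perturbed biases only for a fixed input. We do not know whether one network can do both. Second, Theorem~\ref{thm:dense} uses bounded activations and the end marker. It does not rule out a ReLU network, or a network with no input, that simulates a Turing machine under additive errors in all entries. Third, vetoes rely on an activation that is exactly flat on a half-line, as does the argument of \citet{DSV23}. It is open whether networks with the $\tanh$ or logistic activation can be Turing complete with inexact weights.

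\begin{thebibliography}{99}
\small
\bibitem[Asarin and Bouajjani(2001)]{AB01} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{LICS}, 2001.
\bibitem[Balc\'azar et~al.(1997)]{BGS97} J.~L. Balc\'azar, R.~Gavald\`a, and H.~T. Siegelmann. Computational power of neural networks: a characterization in terms of Kolmogorov complexity. \emph{IEEE Transactions on Information Theory}, 1997.
\bibitem[Blanc and Bournez(2023)]{BB23} M.~Blanc and O.~Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.
\bibitem[Bournez et~al.(2026)]{BCW26} O.~Bournez, J.~Cohen, and A.~Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
\bibitem[Cabessa and Strozecki(2023)]{CS23} J.~Cabessa and Y.~Strozecki. Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks. arXiv:2309.17032, 2023.
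\bibitem[Chen et~al.(2014)]{CDS14} H.-L. Chen, D.~Doty, and D.~Soloveichik. Rate-independent computation in continuous chemical reaction networks. In \emph{ITCS}, 2014.
\bibitem[Chung and Siegelmann(2021)]{CS21} S.~Chung and H.~T. Siegelmann. Turing completeness of bounded-precision recurrent neural networks. In \emph{NeurIPS}, 2021.
\bibitem[Cotler and Rezchikov(2024)]{CR24} J.~Cotler and S.~Rezchikov. Computational dynamical systems. arXiv:2409.12179, 2024.
\bibitem[Daniely et~al.(2023)]{DSV23} A.~Daniely, N.~Srebro, and G.~Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. In \emph{NeurIPS}, 2023.
\bibitem[Daniely and Vardi(2021)]{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem[El-Naggar et~al.(2022)]{EMW22} N.~El-Naggar, P.~Madhyastha, and T.~Weyde. Exploring the long-term generalization of counting behavior in RNNs. arXiv:2211.16429, 2022.
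\bibitem[Gaier and Ha(2019)]{GH19} A.~Gaier and D.~Ha. Weight agnostic neural networks. In \emph{NeurIPS}, 2019.
\bibitem[Gra\c{c}a et~al.(2008)]{GCB08} D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu. Computability with polynomial differential equations. \emph{Advances in Applied Mathematics}, 2008.
\bibitem[Kilian and Siegelmann(1996)]{KS96} J.~Kilian and H.~T. Siegelmann. The dynamic universality of sigmoidal neural networks. \emph{Information and Computation}, 1996.
\bibitem[Li et~al.(1984)]{LCGC84} P.~W. Li, M.~J. Chin, P.~R. Gray, and R.~Castello. A ratio-independent algorithmic analog-to-digital conversion technique. \emph{IEEE Journal of Solid-State Circuits}, 1984.
\bibitem[Maass and Orponen(1998)]{MO98} W.~Maass and P.~Orponen. On the effect of analog noise in discrete-time analog computations. \emph{Neural Computation}, 1998.
\bibitem[Maass and Sontag(1999)]{MS99} W.~Maass and E.~D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. \emph{Neural Computation}, 1999.
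\bibitem[Malach et~al.(2020)]{MYSS20} E.~Malach, G.~Yehudai, S.~Shalev-Shwartz, and O.~Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In \emph{ICML}, 2020.
\bibitem[Moore(1998)]{Moore98} C.~Moore. Finite-dimensional analog computers: flows, maps, and recurrent neural networks. In \emph{Unconventional Models of Computation}, 1998.
\bibitem[Omlin and Giles(1996)]{OG96} C.~W. Omlin and C.~L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. \emph{Journal of the ACM}, 1996.
\bibitem[Seung(1996)]{Seung96} H.~S. Seung. How the brain keeps the eyes still. \emph{Proceedings of the National Academy of Sciences}, 1996.
\bibitem[Siegelmann and Sontag(1994)]{SS94} H.~T. Siegelmann and E.~D. Sontag. Analog computation via neural networks. \emph{Theoretical Computer Science}, 1994.
\bibitem[Siegelmann and Sontag(1995)]{SS95} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 1995.
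\bibitem[Soltanalian(2026)]{Sol26} M.~Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
\bibitem[Spielman and Teng(2004)]{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 2004.
\end{thebibliography}

\appendix

\section{Lemmas for the proof of Theorem~\ref{thm:main}}\label{app:lemmas}

In this appendix, a \emph{distortion} is a number in $[1/K,K]$. The reciprocal of a distortion is a distortion, and a product of at most $2L$ distortions lies in $[2/\Gamma,\Gamma/2]$.

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Represent each tape of $\cm$ by two stacks, one for the cells to the left of the head and one for the remaining cells. An empty stack stands for blanks. Add one stack for the input. This fixes $k$, hence $L$ and the set of blocks. Choose $D$ so that every block and every tape symbol has its own digit.

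The program idles in round $0$. It then stays in an input state and pushes one block per round, until it has pushed the block that contains $\triangleleft$. Next it tests and pops these blocks. It pushes their bits, last bit first, on the stack that holds the right part of the input tape. This produces the initial configuration of $\cm$ in $O(n+1)$ rounds. Each step of $\cm$ then takes a bounded number of tests, pops and pushes, where every pop is performed by the rule that has just read the top digit. When $\cm$ halts with the answer $o$, the program enters $q_o$. Finally, insert a path of $J$ plain cleaning states after each rule that pops. This does not change $k$ or $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ranges}]
Each of $(\lambda-1)/\Lambda$ and $c_d/G^{2d}$ is a product of four distortions. Hence $c_d$ is within a factor $\Gamma$ of $G^{2d}$, we have $\lambda\le\lbar$, and
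\[
\lambda-1\ge\Lambda/\Gamma=\Gamma G^{2D}\ge\max\{1,c_d\}.
\]
With $i=i(N_j)\le L-3$, the numbers $\beta$, $\rho_{N_j}$ and $\Gamma\kappa_j$ are products of $4$, $i-4$ and $i$ distortions. So $\Gamma\theta_j\in[1/\Gamma,\Gamma]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
A register $X$ starts the round at $v_{L-i(X)}$, and $L-i(X)\ge3$. Until it reaches $v_0$, it passes only through neurons that have one incoming edge and no veto. So in each phase $\phi\le i(X)$,
\begin{equation}\label{eq:before}
v[X,\phi]=X/(a_{L+\phi-i(X)}\cdots a_{L-1}).
\end{equation}

\emph{The comparators.} In phase $1$, all comparators are vetoed, except those of stack $j$ if $q$ tests stack $j$. In that case let $e$ be the top digit and let $i=i(P_j)\le L-4$. By \eqref{eq:before} and $P_j=\alpha\rho_{P_j}p_jR$, the input to $\hi_{j,d}$ is
\[
R\,\big(\mu\cdot\lambda p_j-\mu'\cdot G^{2d+1}\big),
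\]
where $\mu'$ is a product of five distortions and
\[
\mu=\frac{w(v[P_j,0],\hi_{j,d})}{\Lambda}\cdot\frac{\Lambda}{\lambda-1}\cdot\frac{\alpha\rho_{P_j}}{a_{L-i}\cdots a_{L-1}}\cdot\frac{\lambda-1}{\lambda}.
\]
The first three fractions form a product of $5+2i\le2L$ distortions, and the last lies in $[1/2,1]$. Hence $\mu,\mu'\in[1/\Gamma,\Gamma]$. We now use \ref{G2} and $G=6\Gamma^3$.
\begin{itemize}
\item If $e\le d$, then $\lambda p_j\le\Gamma G^{2d}+4\le3\Gamma G^{2d}$. So $\mu\lambda p_j\le G^{2d+1}/(2\Gamma)$, while $\mu'G^{2d+1}\ge G^{2d+1}/\Gamma$. The input is at most $-R$.
\item If $e>d$, then $\lambda p_j\ge G^{2d+2}/\Gamma-4\ge G^{2d+2}/(2\Gamma)$. So $\mu\lambda p_j\ge3\Gamma G^{2d+1}$, while $\mu'G^{2d+1}\le\Gamma G^{2d+1}$. The input is at least $R$.
\end{itemize}
The input to $\lo_{j,d}$ is the negative of an expression of the same form. It is therefore at least $R$ if $e\le d$, and at most $-R$ if $e>d$.

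\emph{The control neurons.} In phase $1$ the only nonzero control neuron is $\ct{q,1}$. It vetoes $\ct{\tilde r,2}$ for every rule $\tilde r$ that does not belong to $q$. Among the rules of $q$, exactly the rule $r$ applied by the program escapes a veto:
\begin{itemize}
\item If $q$ is plain, then it has only one rule, with no further vetoes.
\item If $q$ is a testing state, then the rule of $d$ is vetoed exactly when $e>d$ or $e\le d-1$.
\item If $q$ is an input state, then the number $\ell$ of the round is in $[\ell_0]$. The $i$-th symbol of $B_\ell$ is encoded by $\bx_{(\ell-1)L+i}$, so at time $2+\ell L$ it is held at position $L+2-i$ of its delay path. Hence the rule of $B_\ell$ is not vetoed. Every other block differs from $B_\ell$ at a position that both blocks have, so its rule is vetoed.
\end{itemize}
Thus, in phase $2$ the only nonzero control neuron is $\ct{r,2}$, and it equals $R$ times four distortions. By induction, $\ct{r,\phi}$ is the only nonzero control neuron in each phase $\phi\ge2$, because it vetoes all the neurons $\ct{\tilde r,2}$. In phase $0$ of the next round, the only one is $\ct{q',0}$, where $q'$ is the next state. It equals $R$ times $L+2$ distortions.

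\emph{The station.} It follows that the comparators vanish outside phase $1$, the neurons $f_d,g_j$ vanish outside phase $3$, and $z$ vanishes outside phases $4,\ldots,L-3$. By \eqref{eq:before}, the value $Z$ of $z$ in phase $4$ is $c_dR$ if $r$ pushes or pops $d$. It is $\kappa_jN_j$ if $r$ performs $\clean(j)$, and $0$ if $r$ idles. In phase $i(X)$ we have $z=\rho_XZ$ and $v_0=X$.

Each of $u,y^+,y^-$ can be nonzero only in a phase $i(X)+1$ for which $X$ appears in its column. Let $\chi_u,\chi_+,\chi_-\in\{0,1\}$ indicate these appearances. In phase $i(X)+2\le L-1$, the register $X$ occupies $v_2$, which equals $a_0a_1[\lambda^{\chi_u}X+(\alpha\chi_+-\beta\chi_-)\rho_XZ]_+$. Therefore
\begin{equation}\label{eq:station}
X'=A\,\big[\lambda^{\chi_u}X+(\alpha\chi_+-\beta\chi_-)\rho_XZ\big]_+ .
\end{equation}
Ring neurons that hold no register receive only zeros, so they vanish.

\emph{Part (c).} For $\push(j,d)$, Eq.~\eqref{eq:station} gives $P_j'=A(P_j+\alpha\rho_{P_j}c_dR)$ and $N_j'=AN_j$, and all other registers, including $R$, are multiplied by $A\lambda$. For $\pop(j,d)$, it gives $P_j'=A\lambda P_j$ and $N_j'=A(\lambda N_j+\alpha\rho_{N_j}c_dR)$, and the other registers are multiplied by $A$. For $\clean(j)$, the amount $\beta\rho_X\kappa_jN_j$ is subtracted inside the bracket for both $X\in\{P_j,N_j\}$, and the other registers are multiplied by $A$. In the unit $\alpha\rho_XR$ of $X$, this amount is
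\[
\frac{\beta\kappa_jN_j}{\alpha R}=\theta_j\nu_j,
\]
for both registers. Since $\theta_j\le1$, the bracket for $N_j$ is nonnegative. For $\idle$, all registers are multiplied by $A$. In each case, dividing by $\alpha\rho_XR'$ gives the stated formulas.

\emph{Part (b).} We have seen that $R'\in\{AR,A\lambda R\}$, and which neurons vanish in the next phase $0$. Since $A$ is a product of $L$ distortions, $\ct{q',0}$ is within a factor $K^{2L+2}\lbar\le\Gamma^2\lbar/2$ of $R'$.

\emph{Part (a).} By \ref{G1}, \ref{G2} and \eqref{eq:before}, all core neurons are at most $3\Gamma^2\lbar R$ in phase $0$. The maximum grows by a factor of at most $C_1$ per step, which gives the upper bound. When they are nonzero, the comparators are at least $R$, the neurons $\ct{q,0}$ and $\ct{q,1}$ are at least $R/(K\Gamma^2\lbar)$, and the neurons $\ct{r,\phi}$ are at least $R/\Gamma$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:classes} and~\ref{cor:random}}\label{app:cor}

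\begin{proof}[Proof of Corollary~\ref{cor:classes}]
The ``if'' directions follow from Theorem~\ref{thm:main}, applied with $\lceil K\rceil$. Conversely, since $K>1$, every network has a $K$-perturbation with rational parameters. Its state at time $t$ consists of rationals with $O(t)$ bits, and can be computed exactly in time polynomial in $t$. So the language that it recognizes is recursively enumerable, and is in $\mathsf{P}$ if it is recognized in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
(1) The network of Theorem~\ref{thm:main} has at most $K^c$ weights, where $c$ depends only on $\cm$. By the Gaussian tail bound and a union bound, its $\tau$-smoothing fails to be a $K$-perturbation with probability at most $2K^c\exp(-(\ln K)^2/(2\tau^2))$. This is less than $\delta$ for large $K$.

(2) Take the network of Theorem~\ref{thm:main} with $K=2$. Replace each edge of weight $\omega$, including the edges from the input lines, by $m_\omega=\lceil\pi|\omega|/(2\tau^2)\rceil$ parallel paths of length two, each through a new \emph{relay} neuron. The relays get the sign of $\omega$, and all other vertices are positive.

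With probability tending to $1$ as $\tau\to0$, all $O(\tau^{-2})$ magnitudes are at most $1$. Then the relays act linearly under either activation. The paths that replace an edge act as one edge with delay two and weight
\[
\hat\omega=\mathrm{sign}(\omega)\sum_{i=1}^{m_\omega}|\xi_i|\,|\xi_i'| .
\]
Each term has mean $2\tau^2/\pi$ and variance at most $\tau^4$, so $\hat\omega\to\omega$ in probability as $\tau\to0$. Hence, for small $\tau$, with probability at least $1-\delta$ the relays act linearly and the weights $\hat\omega$ form a $2$-perturbation $(\hat W,\hat U)$. The original neurons satisfy $\bh_0=\bh_1=\zero$ and $\bh_{t+2}=\sigma(\hat W\bh_t+\hat U\bx_t)$. If every symbol is held for two steps, then their state at times $2t$ and $2t+1$ is the state of this $2$-perturbation at time $t$.

(3) Suppose that the network of Theorem~\ref{thm:main} with $K=2$ has $m_0$ neurons. Choose $\lfloor m/m_0\rfloor$ disjoint groups of $m_0$ neurons, and place a copy of its wiring diagram on each. The random weights on one copy form a $2$-perturbation with a probability $p>0$ that does not depend on $m$. These events are independent, so all of them fail with probability $(1-p)^{\lfloor m/m_0\rfloor}$.
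\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

We let the signal grow so quickly that the biases and the noise have a small total effect on the stacks. The sum of a perturbed bias and a noise term lies in $[-\Delta,0]$, where $\Delta=2K^2$. We call this sum a \emph{disturbance}. Since it is nonpositive, it never activates a neuron whose other inputs vanish.

\subsection{Defining the network}

On the empty word the only block is $\triangleleft$, so we replace the input state of the program by a plain state. Take the gated network of Section~\ref{sec:network} for this program, without the delay neurons, and give every neuron the bias $-K$. Multiply the ordinary weights between core neurons by $\eta=4K\lbar$, and the start edges by $\Omega\eta$, where $\Omega$ is a large integer. All requirements on $\Omega$ below are lower bounds that can be computed from $\cm$ and $K$.

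Divide the core values at time $t$ by $\Omega\eta^t$. The result is a run of the unscaled gated network, in which the disturbances during the $L$ steps of round $\ell$ are at most $\Delta/(\Omega\eta^{\ell L})$ in absolute value. We analyze this run, and write $R_\ell$ for the value of $R$ in round $\ell$. For large $\Omega$, round $0$ satisfies \ref{G1}, with $R_0\ge K^{-5}/2$ and $p_j=\nu_j=0$.

\subsection{Analyzing one disturbed round}

\begin{lemma}\label{lem:noisy}
There are $\epsilon_0>0$ and $C_2$, computable from $\cm$ and $K$, such that the following holds. Suppose that a round satisfies \ref{G1} and \ref{G2}, and that its disturbances lie in $[-\epsilon R,0]$ with $\epsilon\le\epsilon_0$. Then Lemma~\ref{lem:round}(a) holds with $2C_0$ in place of $C_0$, the next round satisfies \ref{G1} with $R'\ge K^{-L}R/2$, and each formula in Lemma~\ref{lem:round}(c) holds up to an additive error $C_2\epsilon$.
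\end{lemma}

\begin{proof}
Compare the round with the undisturbed round that has the same phase $0$. We show by induction on $\phi\le L$ that after $\phi$ steps the two states differ by at most $\phi C_1^{\phi}\epsilon R$ in each coordinate, and have the same nonzero control neurons and comparators. If this holds for $\phi$, then the same vetoes are in force at the next step, and the bound on the difference follows because the ReLU is $1$-Lipschitz.

By Lemma~\ref{lem:round}(a,b), a control neuron or comparator that is nonzero in the undisturbed run is at least a constant multiple of $R$. It stays positive if $\epsilon_0$ is small. By the proof of that lemma, one that vanishes in the undisturbed run is of one of three kinds: it is vetoed, or it is a comparator with input at most $-R$, or all its incoming edges come from vanishing control neurons. In each case it also vanishes in the disturbed run. This completes the induction.

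The other neurons that must vanish in \ref{G1} are vetoed, or are ring neurons that hold no register. The latter receive only zeros and a nonpositive disturbance throughout the round, so they vanish. In the undisturbed run, $R'\ge K^{-L}R$, all values are $O(R)$, and \ref{G1} holds with a factor $2$ to spare. The disturbances change all values by $O(\epsilon R)$, and hence change the quotients $p_j',\nu_j'$ by $O(\epsilon)$. The remaining claims follow for small $\epsilon_0$.
\end{proof}

\subsection{Analyzing the whole run}

We show by induction that all rounds satisfy \ref{G1} and \ref{G2}. As long as they do, Lemma~\ref{lem:noisy} gives $R_\ell\ge R_0(2K^L)^{-\ell}$. Since $\eta^L\ge 2K^L\cdot2\lbar$, we get
\begin{equation}\label{eq:growth}
\Omega\eta^{\ell L}R_\ell\ge\frac{\Omega}{2K^5}\,(2\lbar)^{\ell}.
\end{equation}
So for large $\Omega$ the lemma applies to round $\ell$, and its additive error is at most
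\[
\delta_\ell=\delta\,(2\lbar)^{-\ell},\qquad\text{where }\delta=\frac{1}{4\lbar^2}.
\]
Note that $\sum_\ell\delta_\ell\le2\delta$. The lemma gives \ref{G1} in the next round, and it remains to check \ref{G2}.

Let $\err_j=p_j-\nu_j-\val(S_j)$, and let $|S_j|$ be the height of the stack. Under the exact formulas, a push divides $\err_j$ by $\lambda$ and a pop multiplies it by $\lambda$. Both preserve $\lambda^{|S_j|}|\err_j|$. Cleaning preserves $\err_j$, unless $p_j-\theta_j\nu_j<0$. In that case $p_j-\nu_j$ increases to a nonpositive value, so $|\err_j|$ decreases. The height after round $\ell$ is at most $\ell+1$. Hence, at all times,
\[
|\err_j|\le\lambda^{|S_j|}|\err_j|\le\sum_{\ell\ge0}2\delta_\ell\lbar^{\ell+1}=4\delta\lbar\le\frac1\lambda .
\]

Next, $\nu_j\le2/\lambda$ outside the cleaning rounds of stack $j$. Indeed, every operation other than a pop of this stack multiplies $\nu_j$ by a number in $[0,1]$, up to the additive error. So $\nu_j\le2\delta$ before the first pop. A pop that starts from $\nu_j\le2/\lambda$ has the exact result $\lambda\nu_j+c_d\le\lambda+1$. Thus $\nu_j\le\lambda+2$ during the cleaning rounds. From their end until the next pop,
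\[
\nu_j\le(\lambda+1)\lbar^{-2}+2\delta\le\frac{2}{\lambda}.
\]
It follows that $p_j,\nu_j\le\lambda+4\le3\lbar$. In a testing round,
\[
\lambda p_j=\lambda\,\val(S_j)+\lambda\nu_j+\lambda\,\err_j\in[c_e-1,c_e+4].
\]
This proves \ref{G2}.

We return to the original scale, and let $M_t$ be the largest core value at time $t\ge1$. The ordinary input to a core neuron is at most $\eta C_1M_t$, and a nonzero neuron that issues a veto is at least $M_t/(4C_0^2)$. As in Section~\ref{sec:replace}, the vetoes can be replaced by edges of weight $-4K\eta C_1C_0^2$ without changing any run.

Add the outputs as in Section~\ref{sec:replace}, now with the bias $-K$. If the program never reaches $q_o$, then the neuron $o$ stays at $0$. Otherwise, by \eqref{eq:growth} and \ref{G1}, the neuron $\ct{q_o,0}$ is at least $2K\Delta$ when it is first nonzero, provided that $\Omega$ is large. One step later $o$ is at least $2\Delta-\Delta=\Delta\ge1$. Its self-loop has weight at least $2$, so it stays at least $\Delta$ from then on. \qed

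\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

Choose a network with rational $(W,U)$ in the open set, and a rational $\epsilon>0$ such that changing each entry by at most $\epsilon$ stays in the set. For a word $s$ of length $n$, let $\bg(s)=W\bh_{n+1}$ in the run of this network. Call $s$ \emph{early} if the neuron $\acc$ reaches $1$ by time $n+1$. Early words belong to $\cl$.

Let $s,s'$ be words of lengths $n,n'$ that are not early, and suppose that $\|\bg(s)-\bg(s')\|_\infty\le\epsilon$. Add $\bg(s')-\bg(s)$ to the column of $U$ that belongs to $\triangleleft$. The modified network still recognizes $\cl$. This column is used only once in a run. Hence the modified run on $s$ agrees with the original run on $s$ up to time $n+1$, and its state at time $n+2$ equals the state of the original run on $s'$ at time $n'+2$. No further input arrives, so these two runs coincide from then on. Since neither word is early, $s\in\cl$ if and only if $s'\in\cl$.

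The activations lie in $[0,1]$, so the vectors $\bg(s)$ lie in a bounded set. Partition it by finitely many rational boxes of side $\epsilon$. On words that are not early, membership in $\cl$ depends only on the box that contains $\bg(s)$, and is therefore given by a finite table. To decide $\cl$, compute the first $n+1$ steps exactly, accept if $s$ is early, and otherwise consult the table. This takes polynomial time. \qed

\end{document}
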